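\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\tM}{\widetilde M}
\newcommand{\teta}{\widetilde\eta}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\cRent}{\overline{\mathrm{Rent}}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\partbanner}[1]{\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries #1}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}}

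\begin{document}

\title{The Loss--Rent Frontier of LQG Markov Information Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markov information process, agents who estimate the dynamics perceive a rent from disobeying the designer. Sezer (2026) bounds the cumulative rent polylogarithmically under exogenous excitation and conjectures that this assumption can be dropped. We determine how much excitation is needed when the designer knows the dynamics and adapts to the agents' estimates. The setting is a regular, stationary linear-quadratic-Gaussian process whose agents share a ridge estimator with a generic prior. Recommendations satisfy the obedience condition stage by stage, per-stage rents are capped, and the designer's loss is the cumulative squared distance of play from full-disclosure play. With a scalar payoff shock and agents who obey, the least expected rent over $T$ stages at expected loss $D$ has order $T/D^3$ for one agent, $T/(D\log^2D)$ for two, and $T/D$ for three or more, up to an additive polylogarithm. The least sum of loss and rent therefore has exact order $T^{1/4}$, $\sqrt T/\log T$ and $\sqrt T$, respectively. For three or more agents the rate $T/D$ persists, up to logarithms, for payoff shocks of any rank and for agents who disobey in any bounded way. In particular, the conjecture is false.
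\end{abstract}

\section{Introduction}
A designer who recommends actions to far-sighted agents needs them to agree about what those actions do. In the Markov information processes of Sezer \cite{sezer}, actions move a persistent state, so obedience depends on the law of motion. An agent who has only an estimate of that law sees a gain from disobeying, called its \emph{rent}. In the linear-quadratic-Gaussian (LQG) class, Sezer proves that the cumulative rent is polylogarithmic when the data are persistently excited. He conjectures the same bound when excitation is left to the designer's policy.

Excitation has a price. Under a fixed feedback rule the data reveal the closed-loop dynamics but not the effect of a deviation. To reveal that effect the designer must move play away from the rule, and we call the total squared displacement its \emph{loss}. In adaptive control a loss of $D$ buys a squared estimation error of order $1/D$. The arguments for that rate do not apply here, because the designer knows the true dynamics and can watch the agents' estimate. It can stop experimenting at a moment when the estimate happens to be right.

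We find what this power is worth. The answer depends on the number $n$ of agents, which in this model is also the dimension of the state. Table~\ref{tab} gives the result for a regular process with a scalar payoff shock, stage-obedient recommendations, and agents who obey and share a ridge estimator with a generic prior. Section~\ref{sec:model} defines these terms.

\begin{table}[h]
\caption{The frontier (Theorem~\ref{thm:main}). Loss and capped rent are in expectation. The first row is exact up to constant factors and an additive polylogarithm of $T$, the second up to constant factors, and the third up to logarithmic factors.}\label{tab}
\centering\smallskip
\begin{tabular}{lccc}\toprule
 & $n=1$ & $n=2$ & $n\ge3$\\ \midrule
Least rent at loss $D$ & $T/D^3$ & $T/(D\log^2D)$ & $T/D$\\
Least sum of loss and rent & $T^{1/4}$ & $\sqrt T/\log T$ & $\sqrt T$\\
Loss needed for polylogarithmic rent & $T^{1/3}$ & $T$ & $T$\\ \bottomrule
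\end{tabular}
\end{table}

The three cases have a common explanation. After a loss of $\tau$, the estimation error behaves like $\beta(\tau)/(1+\tau)$, where $\beta$ is an $n$-dimensional Brownian motion started away from the origin. Such a path hits the origin if $n=1$, comes arbitrarily close if $n=2$, and escapes if $n\ge3$. The probability that the error stays above a small multiple of $u^{-1/2}$ until time $u$ has order
\begin{equation}\label{eq:p}
p_1(u)=u^{-1/2},\qquad p_2(u)=1/\log u,\qquad p_n(u)=1\quad(n\ge3).
\end{equation}
A designer prepared to spend $u$ thus spends about $u\,p_n(u)$ on average, and leaves a mean squared error of about $p_n(u)/u$. We show that obedient recommendations can carry out this plan, and that no stage-obedient policy improves on it.

Part~I (Sections~\ref{sec:model}--\ref{sec:upper}) proves these rates. Part~II (Section~\ref{sec:general}) shows that the last column survives, up to logarithms, when the payoff shock has arbitrary rank and the agents learn from their own bounded deviations.

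\section{Related Work and Positioning}

\subsection{Markov information processes.}
The model, the dynamic obedience condition and the rent are due to Sezer \cite{sezer}, building on Bayes correlated equilibrium and its LQG form \cite{bm13,bm16}. His Theorem~11.3 bounds the cumulative rent by $O(\log^2(T/\delta'))$ with probability $1-\delta'$, and his Conjecture~11.4 asserts that bound without on-path data, exogenous excitation or independent learners. Taking $\delta'=1/T$, the conjecture would make the expected capped rent polylogarithmic. Its failure at zero loss reflects the classical non-identifiability of a system under fixed feedback. Our subject is the trade-off between that endpoint and persistent excitation.

\subsection{The cost of exploration in adaptive control.}
Lower bounds of order $\sqrt T$ on the regret of linear-quadratic control appear in \cite{sf,cck,zs}, and Liu \cite{liu} classifies the local minimax rates for affinely parametrised systems. Wagenmaker, Simchowitz and Jamieson \cite{wsj} prove a trade-off between regret and estimation. These bounds concern a controller that must work for several nearby systems. They place no restriction on a designer whose policy depends on the true system. Our bounds hold at a single, known system. The square-root rate turns out to be beatable for $n\le2$, and for $n\ge3$ it holds because of transience.

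\subsection{Teaching and optional stopping.}
The closest antecedent of our construction is due to Walsh and Goschin \cite[Theorem~3]{wg}. They show that a teacher who may stop the sample conveys a scalar mean to accuracy $\epsilon$ with $O(1/\epsilon)$ draws in expectation. The idea of teaching by stopping early is theirs. We give matching upper and lower bounds for squared error in every dimension, inside a controlled system and under incentive constraints. Ma et al.\ \cite{ma} let the teacher discard observations, which our designer cannot do. Brocas and Carrillo \cite{bc} study persuasion by stopping public evidence, and Shin, Ramdas and Rinaldo \cite{srr} bound the bias and risk that adaptive stopping causes. Our Brownian estimates are in the tradition of the escape-rate theorems of Dvoretzky and Erd\H os \cite{de} and Spitzer \cite{spitzer}. We prove the versions we need.

\section{Contributions}
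All results assume a regular process and a common ridge estimator with a generic prior (Assumptions~\ref{ass:reg} and~\ref{ass:prior}). They concern stage-obedient policies (Definition~\ref{def:ob}) and capped rents.
\begin{itemize}
\item For a scalar payoff shock and agents who obey, we prove the lower bounds of Table~\ref{tab}. They cover history-dependent and non-Gaussian policies that use the true dynamics (Proposition~\ref{prop:lower}).
\item For payoff shocks of any rank, we construct policies that attain those rates when agents obey, by withholding information from one agent at a time (Proposition~\ref{prop:upper}).
\item For $n\ge3$, shocks of any rank and arbitrary bounded deviations, we prove that one plus the expected loss, times one plus the expected rent, is at least $T$ divided by a polylogarithm (Theorem~\ref{thm:general}).
\end{itemize}

\partbanner{Part I: The Frontier with a Common Payoff Shock}

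\section{Learning Agents and an Informed Designer}\label{sec:model}
\textbf{Primitives.} We use the stationary LQG model of \cite{sezer} with observed state. There are $n\ge1$ agents with scalar actions, discount factor $\delta\in(0,1)$, and payoffs
\[
u_i(s,\gamma,a)=-\Phi_{ii}a_i^2-2\sum_{j\ne i}\Phi_{ij}a_ia_j+2(\gamma_i+s_i)a_i+d_i(a_{-i},\gamma),
\]
where $d_i$ is a quadratic form. The state $s_t\in\R^n$ starts at $s_1=0$ and follows
\[
s_{t+1}=As_t+Ba_t+C\gamma_t+\varepsilon_t,\qquad \gamma_t=\Gamma g_t .
\]
The shocks $\varepsilon_t\sim\mathcal N(0,I_n)$ and $g_t\sim\mathcal N(0,I_k)$ are independent, and $\Gamma\in\R^{n\times k}$ has rank $k\ge1$. The payoff shock is \emph{common}, or scalar, if $k=1$. Write $\theta=(A,B,C)$ and $z_t=(s_t,a_t,\gamma_t)$, and let $b_i$ be column $i$ of $B$.

For a feedback gain $K$, let $Q_i$ be the symmetric matrix with $s^\top Q_is=u_i(s,0,Ks)$. Put $\Pi_i(F)=\sum_{j\ge0}\delta^j(F^j)^\top Q_iF^j$. This is agent $i$'s continuation matrix when the closed-loop matrix is $F$.

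\begin{assumption}[Regular full-disclosure equilibrium]\label{ass:reg}
There are $K\in\R^{n\times n}$ and $L\in\R^{n\times k}$ such that, with $F=A+BK$ and $\Pi_i=\Pi_i(F)$:
\begin{enumerate}
\item[(R1)] $F$ has spectral radius below one, and for all $s,g$ the profile $a=Ks+Lg$ solves
\begin{equation}\label{eq:foc}
\gamma_i+s_i-(\Phi a)_i+\delta b_i^\top\Pi_i(As+Ba+C\gamma)=0,\qquad i=1,\dots,n.
\end{equation}
\item[(R2)] The effective interaction matrix $\tPhi_{ij}=\Phi_{ij}-\delta b_i^\top\Pi_ib_j$ satisfies $\tPhi_{ii}>\sum_{j\ne i}|\tPhi_{ij}|$ for all $i$, and no row $L_i$ of $L$ is zero.
\item[(R3)] Each $\Pi_iF$ is invertible.
\end{enumerate}
\end{assumption}
Condition (R3) makes every coordinate of $b_i$ relevant to agent $i$'s incentives. Section~\ref{sec:example} gives instances for every $n$.

\textbf{Policies.} Let $\Fc_t$ be the public history at the start of stage $t$. It contains $s_t$ and all earlier states, payoff shocks, recommendations and actions. Let $\Hc_t$ add the payoff shock, recommendations and actions of stage $t$. Thus $g_t$ is independent of $\Fc_t$, and $\varepsilon_t$ is independent of $\Hc_t$. The designer draws a profile
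\[
a_t^\star=Ks_t+Lg_t+\eta_t^\star
\]
and tells each agent its own component. The law of $\eta^\star_t$ may depend on $\Fc_t$, on $g_t$, on the true $\theta$, on the agents' estimator and on the horizon. At this profile the left side of \eqref{eq:foc} equals $-(\tPhi\eta_t^\star)_i$.

\begin{definition}[Stage obedience]\label{def:ob}
A policy is \emph{stage-obedient} if each $\eta_t^\star$ is integrable and
\[
\E\big[(\tPhi\eta_t^\star)_i\mid\Fc_t,a^\star_{t,i}\big]=0\qquad\text{for all $t$ and $i$.}
\]
\end{definition}

\begin{remark}[Scope]
This is the LQG obedience condition of \cite{sezer} with continuation matrices $\Pi_i$, imposed after every history and without normality. On the obedient path, $\eta_t^\star$ is a function of the shocks and the designer's randomisation. If the designer keeps that function off the path, a deviation affects later payoffs only through the state, and its effect is given by $s^\top\Pi_is$. The definition excludes schemes that use future disclosure to reward or punish actions.
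\end{remark}

\textbf{Play and loss.} Write the realised profile as $a_t=Ks_t+Lg_t+\eta_t$. We always assume $|a_t-a_t^\star|\le\bar d$ for a constant $\bar d$, and say that agents \emph{obey} if $a_t=a_t^\star$. Put
\[
v_t=\sum_{j<t}|\eta_j|^2,\qquad D_T=v_{T+1}.
\]
Then $D_T$ is the loss of a designer with stage objective $-|a-Ks-Lg|^2$, for whom full disclosure is optimal under known dynamics.

\textbf{Learning and rent.} The agents share the estimate $\hat\theta_t=(\hat A,\hat B,\hat C)$ that minimises $\sum_{j<t}|s_{j+1}-\hat\theta z_j|^2+\lambda\|\hat\theta-\theta_0\|^2$, where $\lambda>0$. Matrix norms are Frobenius norms. Let $\hat F=\hat A+\hat BK$, $\hat\Pi_i=\Pi_i(\hat F)$ and $z_t^\star=(s_t,a_t^\star,\gamma_t)$. As in \cite[Section~11]{sezer}, the residual, perceived curvature and rent are
\begin{gather*}
r_{t,i}=2\delta\,\E\big[(\hat b_i^\top\hat\Pi_i\hat\theta_t-b_i^\top\Pi_i\theta)z_t^\star\mid\Fc_t,a^\star_{t,i}\big],\qquad
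\hat\Phi_{t,i}=\Phi_{ii}-\delta\hat b_i^\top\hat\Pi_i\hat b_i,\\
\Rent_{t,i}=\sup_{d\in\R}\,\{r_{t,i}d-\hat\Phi_{t,i}d^2\}.
\end{gather*}
The rent equals $r_{t,i}^2/(4\hat\Phi_{t,i})$ when the curvature is positive. A poor estimate can make it infinite, so we cap it:
\[
\cRent_t=\sum_i\min\{1,\Rent_{t,i}\},\qquad R_T=\sum_{t\le T}\cRent_t .
\]
If the series for $\hat\Pi_i$ diverges, the corresponding term may be given any value in $[0,1]$. Capping only strengthens the lower bounds. The \emph{frontier} is
\[
R^\star(T,D)=\inf\{\E R_T:\ \text{the policy is stage-obedient, agents obey, and }\E D_T\le D\}.
\]

\textbf{Normal equations.} Put $x_t=(s_t,g_t)$ and $y_t=(x_t,\eta_t)$. Then $z_t=Uy_t$ for a fixed matrix $U$ of full column rank. Write $(\hat\theta_t-\theta)U=(f_t,G_t)$. Here $G_t=\hat B-B$, while $f_t$ is the error in the closed-loop coefficients and has first block $\hat F-F$. Multiplying the ridge equations on the right by $U(U^\top U)^{-1}$ gives $(f_t,G_t)\Lambda_t=(W_t,M_t)$, where
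\begin{align*}
\Lambda_t=\begin{pmatrix}S_t&N_t^\top\\N_t&V_t\end{pmatrix}&=\lambda(U^\top U)^{-1}+\sum_{j<t}y_jy_j^\top,\\
(W_t,M_t)&=\lambda(\theta_0-\theta)U(U^\top U)^{-1}+\sum_{j<t}\varepsilon_jy_j^\top .
\end{align*}

\begin{assumption}[Generic prior]\label{ass:prior}
$M_1\ne0$.
\end{assumption}
This excludes only an affine subspace of priors $\theta_0$, of codimension $n^2$.

Both assumptions and stage obedience are in force from now on. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those named $c$ or $c'$, may depend on the primitives and on $K,L,\lambda,\theta_0,\bar d$. They do not depend on $T$, $D$ or the policy. We write $\ell=\log T$ and take $T$ large in proofs; bounded $T\ge2$ is absorbed in the constants.

Eliminating $f_t$ from the normal equations gives
\begin{equation}\label{eq:schur}
G_t\widetilde V_t=\tM_t:=M_t-W_tS_t^{-1}N_t^\top,\qquad f_t=(W_t-G_tN_t)S_t^{-1},
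\end{equation}
where $\widetilde V_t=V_t-N_tS_t^{-1}N_t^\top$. Since $\lambda_{\min}(\Lambda_1)I\preceq\widetilde V_t\preceq V_t$,
\begin{equation}\label{eq:GM}
\|\tM_t\|/(1+v_t)\ \lesssim\ \|G_t\|\ \lesssim\ \|\tM_t\|.
\end{equation}

\section{From Rent to Estimation Error}
We first record what obedience allows. With a common shock, a perturbation can be correlated with the shock only to second order.

\begin{lemma}[Obedient perturbations]\label{lem:ob}
We have $\E[\eta_t^\star\mid\Fc_t]=0$, and $\E[|\eta_t^\star|^q\mid\Fc_t]^{1/q}\lesssim\sqrt q$ for all $q\ge1$. If $k=1$, then also
\begin{equation}\label{eq:second}
\big\|\E[\eta_t^\star g_t^\top\mid\Fc_t]\big\|\lesssim\E[|\eta_t^\star|^2\mid\Fc_t].
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\Fc_t$ and drop the index $t$. Averaging the obedience condition gives $\tPhi\,\E\eta^\star=0$, and $\tPhi$ is invertible by (R2). With $\xi=Lg+\eta^\star$, obedience reads
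\[
\tPhi_{ii}\xi_i=\E\Big[(\tPhi Lg)_i-\sum_{j\ne i}\tPhi_{ij}\xi_j\ \Big|\ a_i^\star\Big].
\]
Hold the conditioning fields fixed. By (R2), this makes $\xi$ the fixed point of an affine map that contracts $\max_i\|\xi_i\|_{L^q}$, with the same modulus for every $q\ge1$. The fixed point is unique in $L^1$. Its $L^q$ norm is therefore $\lesssim\|g\|_{L^q}\lesssim\sqrt q$.

If $k=1$, multiply the obedience condition by $\xi_i$ and average. This gives $L_i\E[(\tPhi\eta^\star)_ig]=-\E[(\tPhi\eta^\star)_i\eta^\star_i]$. Divide by $L_i\ne0$ and invert $\tPhi$.
\end{proof}

\begin{lemma}[Typical paths]\label{lem:typ}
With probability $1-O(1/T)$, for all $t\le T$,
\begin{equation}\label{eq:typ}
|y_t|^2\lesssim\ell,\qquad \|W_tS_t^{-1/2}\|^2+\|G_t\|^2\lesssim\ell,\qquad \lambda_{\min}(S_t)\gtrsim t/\ell .
\end{equation}
Suppose also that agents obey and \eqref{eq:second} holds. Then for any fixed set $J$ of stages, with probability $1-O(1/T)$, for all $t\le T$,
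\begin{equation}\label{eq:cross}
\Big\|\sum_{j\in J,\,j<t}\eta_jx_j^\top\Big\|\lesssim\ell^2+\sum_{j\in J,\,j<t}|\eta_j|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ob}, the stability of $F$ and the bound on deviations make $y_t$ sub-Gaussian uniformly in $t$. This gives the first bound.

We use the self-normalised inequality \cite[Theorem~1]{aps}. Let the scalars $e_j$ be conditionally standard normal, let the vectors $\mu_j$ be predictable, and put $\Sigma_t=\Sigma_1+\sum_{j<t}\mu_j\mu_j^\top$ with $\Sigma_1\succ0$. Then with probability at least $1-1/T$, for all $t$,
\[
\Big|\Sigma_t^{-1/2}\sum_{j<t}e_j\mu_j\Big|^2\le\log(\det\Sigma_t/\det\Sigma_1)+2\ell .
\]
Applying it to each coordinate of $\varepsilon_j$, with regressors $x_j$ and then $y_j$, gives the second bound.

For the third, write $x_j=\mu_j+e_j$ for $j\ge2$. Here $e_j=(\varepsilon_{j-1},g_j)$ is a standard Gaussian vector independent of $\Hc_{j-1}$, and $\mu_j$ is $\Hc_{j-1}$-measurable. Take $\Sigma_1=I$. The same inequality and Gaussian concentration give, for all unit vectors $w$ and all $t\le T$,
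\[
\sum_{2\le j<t}(w^\top x_j)^2\ge\sum_{2\le j<t}(w^\top e_j)^2+w^\top\Sigma_tw-1-O\Big(\sqrt{\ell\,w^\top\Sigma_tw}\Big)\ge t/2-O(\ell).
\]
Together with $S_t\succeq S_1\succ0$, this proves \eqref{eq:typ}.

For \eqref{eq:cross}, put $\sigma_j^2=\E[|\eta_j|^2\mid\Fc_j]$. Fix an entry of $\eta_jx_j^\top$ and a sign, and let $X_j$ be the signed entry minus $c'|\eta_j|^2$. For large $c'$, Lemma~\ref{lem:ob} and \eqref{eq:second} give $\E[X_j\mid\Fc_j]\le-\sigma_j^2$. Let $X_j'$ equal $X_j$ when $|y_j|^2$ is at most a large multiple of $\ell$, and zero otherwise. Then
\[
\E|X_j-X_j'|\le T^{-2},\qquad |X_j'|\lesssim\ell,\qquad X_j'^2\lesssim\ell|\eta_j|^2 .
\]
Put $\epsilon_j=\E[|X_j-X_j'|\mid\Fc_j]$. For small $c$, the inequality $e^x\le1+x+x^2$ on $x\le1$ gives $\E[\exp(c(X_j'-\epsilon_j)/\ell)\mid\Fc_j]\le1$. By the maximal inequality for non-negative supermartingales, all partial sums of $X_j'-\epsilon_j$ over $J$ are at most $\ell^2/c$, except with probability $1/T$. Finally, $\sum_{j\le T}(\epsilon_j+|X_j-X_j'|)\le1$ except with probability $2/T$.
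\end{proof}

Once the closed loop is known accurately, the rent is governed by the error in $B$.

\begin{lemma}[Rent and the model gap]\label{lem:rent}
We have
\begin{equation}\label{eq:rentup}
\E[\cRent_t\mid\Fc_t]\lesssim\min\{1,\|f_t\|^2+\|G_t\|^2\}\,(1+|s_t|^2).
\end{equation}
For a small enough constant $c_0>0$, let $\Gap_t=\min\{\|G_t\|^2,\|G_t\|^{-2}\}$ if $\|f_t\|\le c_0\min\{1,\|G_t\|\}$, and $\Gap_t=0$ otherwise. Then
\begin{equation}\label{eq:rentlow}
\E R_T+\ell\ \gtrsim\ \sum_{t=2}^T\E\,\Gap_t .
\end{equation}
\end{lemma}
\begin{proof}
Choose $c_1$ so that each $\Pi_i(\cdot)$ is bounded and Lipschitz within distance $2c_1$ of $F$. When $\|f_t\|+\|G_t\|$ is below a small constant, $\hat\Phi_{t,i}\ge\tPhi_{ii}/2$. In that case also $\E[r_{t,i}^2\mid\Fc_t]\lesssim(\|f_t\|^2+\|G_t\|^2)(1+|s_t|^2)$. Otherwise use $\cRent_t\le n$. This proves \eqref{eq:rentup}.

For \eqref{eq:rentlow}, take a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,c_1]$ and to zero beyond $2c_1$. With $\alpha=1+\|G\|$, define the row vectors
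\[
w_i(f,G)=\chi(\|f\|)\,\alpha^{-2}\big(\hat b_i^\top\hat\Pi_i\hat F-b_i^\top\Pi_iF\big).
\]
They are bounded and globally Lipschitz in $(f,G)$. Write $w_{t,i}=w_i(f_t,G_t)$.

\emph{Step 1 (averaging over the recommendation).} Suppose $\|f_t\|\le2c_1$, and put $Z=r_{t,i}/(2\delta\alpha^2)$. Since $\hat\Phi_{t,i}\lesssim\alpha^2$, we have $\Rent_{t,i}\gtrsim Z^2$. By Lemma~\ref{lem:ob}, given $\Fc_t$ the variable $Z$ has variance $O(1)$ and a mean $\mu$ with $|\mu|\ge|w_{t,i}s_t|$. Cauchy--Schwarz gives $\mu^2\le\E[\min\{1,Z^2\}\mid\Fc_t]\,\E[(1+|Z|)^2\mid\Fc_t]$. Hence
\[
\E[\cRent_t\mid\Fc_t]\gtrsim\sum_i\min\{1,(w_{t,i}s_t)^2\}.
\]
This also holds, trivially, when $\|f_t\|>2c_1$.

\emph{Step 2 (averaging over the state).} Let $w'_{t,i}$ be $w_i$ evaluated at $\E[(f_t,G_t)\mid\Hc_{t-1}]$. That point differs from $(f_t,G_t)$ by $\Delta_t=\varepsilon_{t-1}y_{t-1}^\top\Lambda_t^{-1}$. The rank-one inverse formula gives $|\Lambda_t^{-1}y_{t-1}|^2\le\Tr(\Lambda_{t-1}^{-1}-\Lambda_t^{-1})$, so $\sum_t\E\|\Delta_t\|^2\lesssim1$. Given $\Hc_{t-1}$, the variable $w'_{t,i}s_t$ is normal with variance $|w'_{t,i}|^2$. Thus $\E\min\{1,(w'_{t,i}s_t)^2\}\gtrsim\E|w'_{t,i}|^2$. Replace $w'$ by $w$ on both sides, using $|s_t|^2\lesssim\ell$ from \eqref{eq:typ}. We obtain
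\[
\sum_i\E|w_{t,i}|^2\lesssim\E\,\cRent_t+\ell\,\E\|\Delta_t\|^2+1/T .
\]

\emph{Step 3 (non-degeneracy).} For $\|f\|\le c_1$, we have $\alpha^2w_i=(\hat b_i-b_i)^\top\Pi_iF+O(\alpha\|f\|)$. If $\|f\|\le c_0\min\{1,\|G\|\}$, then $\alpha\|f\|\le2c_0\|G\|$. For small $c_0$, (R3) therefore gives $\sum_i|w_i|^2\gtrsim\|G\|^2/\alpha^4$. So $\sum_i|w_{t,i}|^2\gtrsim\Gap_t$, and summing over $t$ proves \eqref{eq:rentlow}.
\end{proof}

\section{What No Policy Can Avoid}\label{sec:lower}
The matrix $M_t$ moves by $\varepsilon_t\eta_t^\top$, and $\eta_t$ is chosen before $\varepsilon_t$ is drawn. Fill in each step with an independent Brownian bridge, and let the step last $|\eta_t|^2$ units of time. This gives a continuous path with $\Mc(v_t)=M_t$ and
\begin{equation}\label{eq:path}
d\Mc=d\beta\;e^\top,
\end{equation}
where $\beta$ is a standard Brownian motion in $\R^n$ and $e$ is a predictable unit vector. After the stopping time $v_{T+1}$, continue the path with a fixed $e$. For any path of the form \eqref{eq:path}, the process $Y=\|\Mc\|^2$ has drift $n$ and quadratic variation rate $4\vartheta Y$, for some $\vartheta\in[0,1]$.

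\begin{lemma}[Escape]\label{lem:escape}
Let $\Mc$ satisfy \eqref{eq:path}, with $\Mc(0)\ne0$ fixed.
\begin{enumerate}
\item[(i)] There are $c,c'>0$, depending only on $n$ and $Y(0)$, such that for all large $u$ and every stopping time $v$,
\[
\Pr\Big[v\le u\ \text{ and }\ \frac{c(1+\tau)}{\sqrt u}\le\|\Mc(\tau)\|\le\sqrt u\ \text{ for all }\tau\le v\Big]\ge c\,p_n(u)-\frac{c'(1+\E v)}u .
\]
\item[(ii)] If $n\ge3$, then for all $\zeta,\tau_0,\tau_1>0$,
\[
\Pr\big[Y(\tau)\le\zeta^2(\tau_0+\tau)\text{ for some }\tau\le\tau_1\big]\le\sqrt\zeta\,\Big[\big(\tau_0/Y(0)\big)^{1/4}+\log(1+\tau_1/\tau_0)\Big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bar\tau=\tau_0+\tau$, with $\tau_0=1$ in (i). By the inequalities of Markov and Doob, the conditions $v\le u$ and $\sup_{\tau\le v}Y\le u$ fail with probability $O((1+\E v)/u)$. For (i) it remains to keep the path above the lower boundary until time $v\wedge u$.

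\emph{Case $n\ge3$.} For $b\in\{1,2\}$ put $\Psi=(\bar\tau^b/Y)^{1/4}$. By It\^o's formula its drift is
\[
\Psi\Big(\frac b{4\bar\tau}-\frac{2n-5\vartheta}{8Y}\Big)\le\Psi\Big(\frac b{4\bar\tau}-\frac1{8Y}\Big)\le\bar\tau^{(b-5)/4}.
\]
The last step holds because the middle expression is positive only when $Y>\bar\tau/(2b)$. With $b=1$, stopping when $\Psi$ reaches $\zeta^{-1/2}$ gives (ii). With $b=2$, the expectation of $\Psi$ stopped by time $u$ is $O(u^{1/4})$, while $\Psi=u^{1/4}/\sqrt c$ on the boundary. For small $c$ the boundary is hit by time $u$ with probability at most $1/2$.

\emph{Case $n=1$.} Here $\Mc$ is a Brownian motion, say from $m>0$. Put $X=\Mc-m/2-\tau/\sqrt u$. Since $\exp(2X/\sqrt u)$ is a martingale, $X$ reaches $2\sqrt u$ before $0$ with probability $(e^{m/\sqrt u}-1)/(e^4-1)\gtrsim u^{-1/2}$. From there it stays positive for a further time $u$ with probability at least $1/2$. While $X>0$, the path is above the required boundary.

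\emph{Case $n=2$.} For $\tau\le u$ put $\kappa=\log(2eu/\bar\tau)\ge1$ and $\xi=Y/\bar\tau$. Let $\phi(\xi)=\sqrt\xi/(1+\sqrt\xi)$. The function
\[
\omega(\xi)=2\log\xi+2\xi\phi''(\xi)+(2-\xi)\phi'(\xi)
\]
tends to $+\infty$ at both ends of $(0,\infty)$. So $\omega\ge-2c_2$ for some $c_2>0$. Define
\[
h=\frac{\kappa+\log\xi+c_2}{\kappa^2}+\frac{\phi(\xi)}{\kappa^3}.
\]
The drift of $h$, multiplied by $\bar\tau$, is $-h_\kappa+(2-\xi)h_\xi+2\vartheta\xi h_{\xi\xi}$. Since $h$ is concave in $\xi$, this is smallest at $\vartheta=1$, where it equals
\[
\frac{\omega(\xi)+2c_2}{\kappa^3}+\frac{3\phi(\xi)}{\kappa^4}\ge0 .
\]
Let $\sigma$ be the first time that $\kappa+\log\xi+c_2+1\le0$. Before $\sigma$ we have $Y\gtrsim\bar\tau^2/u$, and at $\sigma$ we have $h\le0$. Since $\kappa+\log\xi=2\kappa+\log(Y/(2eu))$, we also have $-1\le h\le c_2+3+Y/u$ up to time $\sigma\wedge u$. The stopped process is therefore a submartingale. Its initial value is $\gtrsim1/\log u$, so optional stopping at $\sigma\wedge v\wedge u$ gives
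\[
\frac1{\log u}\lesssim\Pr[\sigma>v\wedge u]+\frac{Y(0)+2\E v}{u}.\qedhere
\]
\end{proof}

For $D\ge2$ define
\[
\psi_1(D)=D^{-3},\qquad\psi_2(D)=1/(D\log^2D),\qquad\psi_n(D)=1/D\quad(n\ge3).
\]
By \eqref{eq:p}, if $u\,p_n(u)\asymp D$ and $u\ge3$, then $p_n(u)/u\asymp\psi_n(D)$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $k=1$ and $D\ge2$. If the policy is stage-obedient, agents obey and $\E D_T\le D$, then $\E R_T+\ell^7\gtrsim T\psi_n(D)$.
\end{proposition}
\begin{proof}
Choose $u$ so that $u\,p_n(u)$ is a large constant multiple of $D$. The event of Lemma~\ref{lem:escape}(i), with $v=D_T$, then has probability $\gtrsim p_n(u)$. If $u>T/\ell^7$, then $T\psi_n(D)\lesssim\ell^7$ and there is nothing to prove. Otherwise $p_n(u)\ge T^{-1/2}$. The event therefore keeps probability $\gtrsim p_n(u)$ after we intersect it with \eqref{eq:typ} and with \eqref{eq:cross} for the set of all stages.

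Work on the intersection, and let $T/2\le t\le T$. Then $\|W_tS_t^{-1}\|\lesssim\ell/\sqrt T$ and $\|N_t\|\lesssim\ell^2(1+v_t)$. Hence
\[
\|\tM_t-M_t\|\lesssim\frac{\ell^3(1+v_t)}{\sqrt T}\le\frac{1+v_t}{\sqrt{\ell u}}\lesssim\frac{\|M_t\|}{\sqrt\ell}.
\]
So $\|\tM_t\|\asymp\|M_t\|$, and \eqref{eq:GM} gives $u^{-1/2}\lesssim\|G_t\|\lesssim u^{1/2}$. By \eqref{eq:schur} and $\|G_t\|\lesssim\sqrt\ell$,
\[
\|f_t\|\lesssim\ell/\sqrt T+\|G_t\|\,\ell^3u/T=o\big(\min\{1,\|G_t\|\}\big).
\]
Thus $\Gap_t\gtrsim1/u$. Now \eqref{eq:rentlow} gives $\E R_T+\ell\gtrsim Tp_n(u)/u$.
\end{proof}

\begin{remark}[Fixed schedules]\label{rem:fixed}
Suppose in addition that $(\eta_t)$ is independent of $(\varepsilon_t)$, as it is for a linear-Gaussian policy with a predetermined schedule. Given $(\eta_t)$, the matrix $M_t$ is Gaussian with $\E\|M_t\|^2=\|M_1\|^2+nv_t$. By the Paley--Zygmund and Markov inequalities, for each $t$ we have $\|M_t\|^2\asymp1+v_t\lesssim D$ with probability bounded below. The same proof with $u\asymp D$ gives $\E R_T+\ell^7\gtrsim T/D$ for every $n$. The better rates for $n\le2$ therefore require adaptation to the transition noise.
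\end{remark}

\section{Teaching by Stopping}\label{sec:upper}
We first solve a sampling problem with one direction of excitation. Fix $m\in\R^n$, start from $X_0=m$ and $\nu_0=0$, and let
\begin{equation}\label{eq:walk}
X_j=X_{j-1}+\omega_j\varepsilon_j,\qquad\nu_j=\nu_{j-1}+\omega_j^2,\qquad e_j=\min\Big\{1,\frac{|X_j|}{1+\nu_j}\Big\}.
\end{equation}
Given the past, $\omega_j\sim\mathcal N(0,q_j)$ and $\varepsilon_j\sim\mathcal N(0,I_n)$ are independent. A \emph{rule} chooses $q_j\in[0,1/2]$ from the past.

\begin{lemma}[Sampling rules]\label{lem:rule}
For every large integer $u$ there is a rule, with $q_j=0$ for $j>u$, such that
\[
\E\nu_u\lesssim u\,p_n(u),\qquad\E e_u^2\lesssim p_n(u)/u,\qquad\E e_j^2\lesssim1/j\quad(1\le j\le u).
\]
The constants depend only on $n$ and $m$.
\end{lemma}
\begin{proof}
\emph{Case $n\ge3$.} Take $q_j=1/2$ for $j\le u$. We may write $X_j=m+\beta(\nu_j)$, with a Brownian motion $\beta$ independent of $(\nu_j)$. Then $\E e_j^2\lesssim\E[1/(1+\nu_j)]\lesssim1/j$. This bound for the constant rule holds in every dimension.

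\emph{Case $n=1$.} Take $q_j=\epsilon^2\min\{1,X_{j-1}^2\}$ for $j\le u$, with a small constant $\epsilon$. We may assume $m\ne0$. A step multiplies $X$ by $1+\sigma\xi$, where $\sigma=\sqrt{q_j}/|X_{j-1}|\le\epsilon$ and $\xi$ is a product of two independent standard normals. Taylor expansion gives
\[
\E|1+\sigma\xi|\le1+O(\sigma^4),\qquad\E|1+\sigma\xi|^{1/2}\le1-\sigma^2/10 .
\]
Since $|X_{j-1}|^{1/2}\sigma^2\le\epsilon^2$, the process $|X_j|+|X_j|^{1/2}$ is a supermartingale for small $\epsilon$.

Fix $j>m^2$, and let $\tau$ be the first index with $|X_\tau|\ge\sqrt j$. Then $\Pr[\tau\le j]\lesssim j^{-1/2}$, and
\[
\E\nu_{j\wedge\tau}\le\E X_{j\wedge\tau}^2\le\sqrt j\,\E|X_{j\wedge\tau}|+2j\Pr[\tau\le j]+2\E\max_{i\le j}(\omega_i\varepsilon_i)^2\lesssim\sqrt j .
\]
The last term is bounded using fourth moments. The steps after $\tau$ add at most $j\Pr[\tau\le j]$ to $\E\nu_j$. So $\E\nu_j\lesssim\sqrt j$, and $\E X_j^2=m^2+\E\nu_j\lesssim\sqrt j$.

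Next consider $Z_j=|X_j|^{1/2}\exp(-\nu_j)$. If $|X_{j-1}|\le1$, step $j$ multiplies its conditional mean by at most $1-\epsilon^2/10$. If $|X_{j-1}|>1$, Cauchy--Schwarz bounds the factor by $(1+O(\epsilon^4))(1+4\epsilon^2)^{-1/4}<1$. Thus $\E Z_j\lesssim\exp(-2cj)$ for $j\le u$. Splitting according to whether $\nu_j>cj$, and using $e_j^2\le|X_j|^{1/2}$,
\[
\E e_j^2\le\E X_j^2/(cj)^2+\exp(cj)\,\E Z_j\lesssim j^{-3/2}.
\]

\emph{Case $n=2$.} Put $\kappa(\tau)=1+\log^+(u/\tau)$ and $\rho(\tau)=\tau/(\sqrt u\,\kappa(\tau))$. The function $\rho$ is increasing. Use the constant rule, but stop for good at the first $j$ with $\nu_j\ge u^{3/4}$ and $|X_j-m|\le2\rho(\nu_j)$. Let $\sigma=\inf\{\tau\ge u^{3/4}:|\beta(\tau)|\le\rho(\tau)\}$. We claim that
\begin{equation}\label{eq:surv}
\Pr[\sigma>\tau]\lesssim\kappa(\tau)/\log u\qquad(0<\tau\le u).
\end{equation}

The claim is trivial for $\tau\le u^{3/4}$. For larger $\tau$, invert time: $\tilde\beta(r)=r\beta(u/r)/\sqrt u$ is a planar Brownian motion. Put $r_0=u/\tau$ and $\kappa_0=\log(er_0)=\kappa(\tau)$. Let $\tilde\sigma$ be the first $r\ge r_0$ with $|\tilde\beta(r)|\le1/\log(er)$. Then $\Pr[\sigma>\tau]=\Pr[\tilde\sigma>u^{1/4}]$.

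Fix $r\ge r_0$. On $\{\tilde\sigma>r_0\}$, the process $\log|\tilde\beta|$ on $[r_0,r\wedge\tilde\sigma]$ is a local martingale bounded below, hence a supermartingale. Also $\E\log^+|\tilde\beta(r_0)|\lesssim\kappa_0$. On the same event, its terminal value plus $\log\log(e(r\wedge\tilde\sigma))$ is non-negative. That sum is at least $\frac14\log r$ if $\tilde\sigma>r$ and $|\tilde\beta(r)|\ge r^{1/4}$. Since $\Pr[|\tilde\beta(r)|<r^{1/4}]\le r^{-1/2}$, we obtain
\begin{equation}\label{eq:boot}
\Pr[\tilde\sigma>r]\lesssim\frac{\kappa_0+\E\log\log(e(r\wedge\tilde\sigma))}{\log(er)}.
\end{equation}
This is trivially true for $1\le r<r_0$ as well. Bounding the expectation by $\log\log(er)$ gives $\Pr[\log\log(e\tilde\sigma)>y]\lesssim(\kappa_0+y)\exp(-y)$ for $y\ge0$. Hence $\E\log\log(e\tilde\sigma)\lesssim\kappa_0$. Substituting this back into \eqref{eq:boot} with $r=u^{1/4}$ proves \eqref{eq:surv}.

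Return to discrete time. Outside an event of probability $O(u^{-2})$, the unstopped rule ends with its clock in $[u/4,u]$. Outside such an event, moreover, the length of each step and the oscillation of $\beta$ on it are at most $u^{1/5}\le\rho(u^{3/4})$. The stopped rule then ends no later than the step containing $\sigma$, so $\nu_u\le\min\{u,2\sigma\}$. Thus \eqref{eq:surv} holds with $\nu_u$ in place of $\sigma$. Integrating, and using Cauchy--Schwarz on the exceptional event,
\[
\E\nu_u\lesssim\frac u{\log u},\qquad
\E\,\kappa(\nu_u)^{-2}=\int_1^\infty\frac{2\Pr[\kappa(\nu_u)<y]}{y^3}\,dy\lesssim\frac1{\log u}.
\]
If the stopping condition is met, then $e_u\le|m|u^{-3/4}+2/(\sqrt u\,\kappa(\nu_u))$. If not, then $e_u\le4|X_u|/u$ outside the exceptional event, and $\E|X_u|^2=|m|^2+2\E\nu_u$. Together these give $\E e_u^2\lesssim1/(u\log u)$. Finally, each $e_j$ either equals its value under the constant rule or is $O(u^{-1/2})$. So $\E e_j^2\lesssim1/j$ for $j\le u$.
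\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
For every rank $k$ and all $D\ge2$, we have $R^\star(T,D)\lesssim T\psi_n(D)+\ell^{12}$.
\end{proposition}
\begin{proof}
\emph{Step 1 (an obedient experiment).} Let $h_i$ be column $i$ of $\tPhi^{-1}$, rescaled so that its $i$th entry is $-|L_i|$. This is possible because, by (R2), the principal minors of $\tPhi$ are non-zero. The matrix $H=(h_1,\dots,h_n)$ is invertible. Put $\bar g=L_ig_t/|L_i|$, draw an independent standard normal $\xi$, and for an $\Fc_t$-measurable $q\in[0,1/2]$ set
\[
\omega=q\bar g+\sqrt{q(1-q)}\,\xi,\qquad\eta_t^\star=\omega h_i .
\]
Given $\Fc_t$, the variable $\omega$ is $\mathcal N(0,q)$ and independent of $\bar g-\omega$. Agent $i$ is recommended $(Ks_t)_i+|L_i|(\bar g-\omega)$. The vector $\tPhi\eta_t^\star$ vanishes outside coordinate $i$, where it is a multiple of $\omega$. So the recommendation is stage-obedient. In words, agent $i$ acts on a noisy signal and the others best-respond to the realised profile. Condition \eqref{eq:second} holds because $|\E[\omega g_t\mid\Fc_t]|=q$.

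\emph{Step 2 (the policy).} Run an experiment at every $\lceil\ell^7\rceil$th stage, cycling through the agents. Set $\eta_t^\star=0$ at all other stages. Then
\[
M_t=\sum_iX^{(i)}h_i^\top,\qquad V_t=V_1+\sum_i\nu^{(i)}h_ih_i^\top,
\]
where each pair $(X^{(i)},\nu^{(i)})$ follows \eqref{eq:walk}, started at column $i$ of $M_1H^{-\top}$. Control each pair by the rule of Lemma~\ref{lem:rule}, and write $e^{(i)}(t)$ for its value of $e_j$ at stage $t$. The expected loss is $O(u\,p_n(u))$. Choose $u$ with $u\,p_n(u)\asymp D$ so that this is at most $D$. If $D$ is too small to allow a large $u$, disclose fully and use $R_T\le nT$.

\emph{Step 3 (the estimate).} Let $\Xi=\diag(1+\nu^{(i)})$. The matrix $\Xi H^\top V_t^{-1}=H^{-1}(I+(HH^\top-V_1)V_t^{-1})$ is bounded. Hence, for any vectors $Z_i$,
\[
\Big\|\sum_iZ_ih_i^\top V_t^{-1}\Big\|\lesssim\sum_i\frac{|Z_i|}{1+\nu^{(i)}}.
\]
Work on the event where \eqref{eq:typ} holds and \eqref{eq:cross} holds for each agent's set of experiment stages. Applying the last display to $M_t$ and $N_t^\top$ gives
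\[
\min\{1,\|M_tV_t^{-1}\|\}\lesssim\sum_ie^{(i)}(t),\qquad\|N_t^\top V_t^{-1}\|\lesssim\ell^2 .
\]
The spacing of the experiments gives $\|V_t\|\lesssim1+t/\ell^6$, so $\|N_t^\top V_t^{-1}N_t\|\lesssim\ell^4+t/\ell^2$. For $t\ge\ell^6$ it follows that $\lambda_{\min}(S_t-N_t^\top V_t^{-1}N_t)\gtrsim t/\ell$. Eliminating $G_t$ from the normal equations gives
\[
f_t=(W_t-M_tV_t^{-1}N_t)(S_t-N_t^\top V_t^{-1}N_t)^{-1},\qquad G_t=M_tV_t^{-1}-f_tN_t^\top V_t^{-1}.
\]
Therefore
\begin{equation}\label{eq:err}
\min\{1,\|f_t\|^2+\|G_t\|^2\}\lesssim\sum_ie^{(i)}(t)^2+\ell^{10}\,\|(W_t,M_t)\|^2/t^2 .
\end{equation}

\emph{Step 4 (the rent).} Insert \eqref{eq:err} into \eqref{eq:rentup}. The exceptional event and the stages $t<\ell^6$ contribute $O(\ell^6)$ to $\E R_T$. Since $\E\|(W_t,M_t)\|^2\lesssim t$ and $|s_t|^2\lesssim\ell$, the second term of \eqref{eq:err} contributes $O(\ell^{12})$.

The experiments are over by the deterministic stage $t^*=nu\lceil\ell^7\rceil+1$. Before $t^*$, the bound $\E e_j^2\lesssim1/j$ shows that the first term contributes $O(\ell^9)$. From $t^*$ on, $e^{(i)}(t)\le1$ is constant in $t$ and $\Fc_{t^*}$-measurable. Moreover $\E[|s_t|^2\mid\Fc_{t^*}]\lesssim1+\|F^{t-t^*}\|^2|s_{t^*}|^2$. These stages contribute $O(Tp_n(u)/u+\E|s_{t^*}|^2)=O(T\psi_n(D)+1)$.
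\end{proof}

\begin{theorem}[The loss--rent frontier]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:prior} hold, with a common payoff shock. For all $T,D\ge2$,
\[
R^\star(T,D)+\log^{12}T\ \asymp\ T\psi_n(D)+\log^{12}T .
\]
Consequently, over stage-obedient policies with agents who obey, as $T\to\infty$,
\[
\inf\E[D_T+R_T]\ \asymp\
\begin{cases}T^{1/4},&n=1,\\ \sqrt T/\log T,&n=2,\\ \sqrt T,&n\ge3.\end{cases}
\]
Up to logarithmic factors, the least expected loss that permits polylogarithmic expected rent is $T^{1/3}$ for $n=1$ and $T$ for $n\ge2$.
\end{theorem}
\begin{proof}
The first display combines Propositions~\ref{prop:lower} and~\ref{prop:upper}. The second follows by minimising $D+T\psi_n(D)$, whose minimum dominates $\log^{12}T$. The last claim follows by setting $T\psi_n(D)$ equal to a power of $\log T$.
\end{proof}

\partbanner{Part II: General Shocks and Agents Who Deviate}

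\section{A Lower Bound for Arbitrary Bounded Play}\label{sec:general}
When $k>1$, or when agents deviate, $\eta_t$ can be correlated with $x_t$ to first order. The term $W_tS_t^{-1}N_t^\top$ in \eqref{eq:schur} may then cancel $M_t$, and the argument of Section~\ref{sec:lower} breaks down. For $n\ge3$ we show that such cancellation saves at most a polylogarithmic factor. Cancelling $M_t$ requires a systematic tilt in the feedback rule. Keeping the tilt costs loss at every stage, and removing it disturbs the estimate again.

\begin{theorem}[Three or more agents]\label{thm:general}
Let $n\ge3$, let $k$ be arbitrary, and let Assumptions~\ref{ass:reg} and~\ref{ass:prior} hold. For every stage-obedient policy and every adapted action process with $|a_t-a_t^\star|\le\bar d$,
\[
(1+\E D_T)\,(\log T+\E R_T)\ \gtrsim\ T/\log^{87}T .
\]
\end{theorem}
By Proposition~\ref{prop:upper}, the bound is sharp up to the power of the logarithm, which we have not optimised.

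\begin{proof}
Put $D=2(1+\E D_T)$ and $\mu=D/T$, so that $\Pr[D_T\le D]\ge1/2$. We may assume $\mu\le\ell^{-87}$.

\emph{Step 1 (recursions).} Define the tilt, the residual excitation and the prediction error by
\[
P_t=N_tS_t^{-1},\qquad\teta_t=\frac{\eta_t-P_tx_t}{1+x_t^\top S_t^{-1}x_t},\qquad\pi_t=W_tS_t^{-1}x_t .
\]
All three are $\Hc_t$-measurable. We have $\tM_t=M_t-W_tP_t^\top$, and the rank-one inverse formula gives
\begin{equation}\label{eq:rec}
P_{t+1}=P_t+\teta_tx_t^\top S_t^{-1},\qquad\tM_{t+1}=\tM_t+(\varepsilon_t-\pi_t)\teta_t^\top .
\end{equation}
On the event \eqref{eq:typ}, using $P_tS_tP_t^\top\preceq V_t$ for the last bound,
\begin{equation}\label{eq:aux}
|\pi_t|\le\ell^2/\sqrt t,\qquad|S_t^{-1}x_t|\le\ell^2/t,\qquad\|W_t\|\lesssim\ell\sqrt t,\qquad\|P_t\|^2\lesssim\ell(1+v_t)/t .
\end{equation}
On that event we also have $\sum_{t\le T}|\teta_t|^2\le T^2$.

\emph{Step 2 (three likely events).} Let $J$ be the largest integer with $2^{J+2}\le T$. For $0\le j\le J$ put $I_j=[2^j,2^{j+1})$ and $\rho_j=\sqrt{\mu2^j}$. Let $\sigma_j$ be the first $t\in I_j$ with $\max\{\|\tM_t\|,|\teta_t|\}\ge\rho_j$. Call block $j$ \emph{quiet} if there is no such $t$. Put $\zeta=\ell^{-6}$. We show that, with probability $1-O(1/\ell)$, the bounds \eqref{eq:typ} and the following statements all hold.
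\begin{enumerate}
\item[(a)] $\|M_t\|\ge\zeta\sqrt{1+v_t}$ for all $t\le T$ with $v_t\le T$.
\item[(b)] In every block that is not quiet, $\|\tM_t\|\ge\zeta\rho_j/2$ for $\sigma_j<t\le\sigma_j+2^j/\ell^{17}$.
\item[(c)] In every quiet block, $\sum_{t\in I_j}|\teta_t|^2\le\ell^6\rho_j^2$.
\end{enumerate}
Statement (a) follows from Lemma~\ref{lem:escape}(ii). There are $O(\ell)$ blocks, so for (b) and (c) it suffices to bound the probability of failure on \eqref{eq:typ} by $O(\ell^{-2})$ per block.

For (b), condition on $\Hc_{\sigma_j}$. Embed $Z_t=\tM_{\sigma_j}+\sum_{\sigma_j\le i<t}\varepsilon_i\teta_i^\top$ as in \eqref{eq:path}, with clock $\tau(t)=\sum_{\sigma_j\le i<t}|\teta_i|^2$. If $\|\tM_{\sigma_j}\|\ge\rho_j$, apply Lemma~\ref{lem:escape}(ii) with $\tau_0=\rho_j^2$. Otherwise apply it after the first step, with $\tau_0=|\teta_{\sigma_j}|^2\ge\rho_j^2$. In the latter case $\E(\tau_0/Y(0))^{1/4}\le\sup_w\E|w+\varepsilon|^{-1/2}\lesssim1$. Take $\tau_1=T^2$ and note that $\rho_j^2\ge1/T$. In both cases, except with probability $O(\ell\sqrt\zeta)=O(\ell^{-2})$,
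\[
\|Z_t\|\ge\zeta\max\{\rho_j,\sqrt{\tau(t)}\}\qquad\text{for all }\sigma_j<t\le T\text{ with }\tau(t)\le T^2.
\]
On the window in (b), Cauchy--Schwarz and \eqref{eq:aux} give $\|\tM_t-Z_t\|\le\ell^{2-17/2}\sqrt{\tau(t)}\le\zeta\sqrt{\tau(t)}/2$. This proves (b).

For (c), run from stage $2^j$. Stop at $\sigma_j$, at $2^{j+1}$, or when $|\pi_t|>\ell^2/\sqrt t$, whichever comes first. Before stopping, \eqref{eq:rec} gives
\[
\E[\|\tM_{t+1}\|^2\mid\Hc_t]-\|\tM_t\|^2\ge n|\teta_t|^2-2\rho_j|\pi_t||\teta_t|\ge|\teta_t|^2-\rho_j^2\ell^4/t .
\]
If any step is taken, the final value of $\|\tM\|$ is at most $\rho_j(1+\ell^2+\max_{t\le T}|\varepsilon_t|)$. So the stopped sum of $|\teta_t|^2$ has expectation $O(\ell^4\rho_j^2)$. Markov's inequality proves (c).

\emph{Step 3 (some late block is not quiet).} Intersect the event of Step~2 with $\{D_T\le D\}$. The intersection has probability at least $1/3$, and we work on it. Let $j_0$ be the largest $j\le J$ with $1+v_{2^j}\ge\ell^{28}\rho_j^2$. It exists because $\ell^{28}\mu\le1$. Since $1+D_T\le16\rho_J^2$, we have $j_0<J$. Maximality and the same bound give
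\begin{equation}\label{eq:late}
2^{j_0+1}>\frac1{\ell^{28}\mu},\qquad1+v_t\le4\ell^{28}\rho_j^2\quad\text{for }j_0\le j\le J\text{ and }t\le2^{j+2}.
\end{equation}
Suppose every block $j_0\le j<J$ is quiet. By \eqref{eq:rec}, \eqref{eq:aux} and (c), the tilt changes by at most $\ell^5\sqrt\mu$ across each of them. Also $\|P_{2^J}\|\lesssim\sqrt{\ell\mu}$. So at $t_0=2^{j_0}$ we have $\|P_{t_0}\|\lesssim\ell^6\sqrt\mu$, and
\[
\|M_{t_0}\|\le\|\tM_{t_0}\|+\|W_{t_0}\|\,\|P_{t_0}\|\lesssim\ell^7\rho_{j_0}.
\]
But (a) and the choice of $j_0$ give $\|M_{t_0}\|\ge\ell^8\rho_{j_0}$, a contradiction.

\emph{Step 4 (rent).} Take a block $j_0\le j<J$ that is not quiet. By \eqref{eq:late}, the window in (b) contains $\gtrsim2^j/\ell^{17}$ stages, all at most $2^{j+2}$. At each of them, \eqref{eq:GM} and \eqref{eq:late} give $\|G_t\|\gtrsim\ell^{-34}/\rho_j$. By \eqref{eq:schur}, \eqref{eq:typ} and \eqref{eq:aux},
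\[
\|f_t\|\lesssim\ell\,2^{-j/2}+\|G_t\|\sqrt{\ell^{29}\mu}=o\big(\min\{1,\|G_t\|\}\big).
\]
The last step uses \eqref{eq:late}, $\mu\le\ell^{-87}$ and $\|G_t\|^2\lesssim\ell$. Hence $\Gap_t\gtrsim\|G_t\|^2/\ell^2\gtrsim\ell^{-70}/(\mu2^j)$. Summing over the window gives $\sum_t\Gap_t\gtrsim\ell^{-87}T/D$. Now apply \eqref{eq:rentlow}.
\end{proof}

\begin{remark}[Agents who act on their estimates]
Let $n\ge3$, let the designer disclose fully, and suppose $|a_t-a_t^\star|^2\lesssim\cRent_t$. This covers the perceived best deviation $r_{t,i}/(2\hat\Phi_{t,i})$, with the curvature floored at a positive constant and the deviation clipped to a bounded interval. Then $D_T\lesssim R_T$, and Theorem~\ref{thm:general} gives $\E R_T\gtrsim\sqrt T/\log^{44}T$ for large $T$. The data that such agents generate by deviating do not restore a polylogarithmic rent.
\end{remark}

\section{A Worked Example: Clearing Backlogs}\label{sec:example}
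\begin{example}[Backlogs under a common hazard]
This example is modelled on the evacuation setting of \cite{sezer}. Each of $n$ zones reduces its own backlog and dislikes the traffic of the others. All zones face the same hazard. Take
\[
\Phi=I,\quad d_i=-\sum_{j\ne i}a_j^2,\quad\delta=\tfrac12,\quad A=\tfrac89I,\quad B=-\tfrac49I,\quad C=0,\quad\Gamma=(1,\dots,1)^\top .
\]
With $K=\frac78I$ and $L=\frac98\Gamma$, we get $F=\frac12I$. The matrix $\Pi_i$ is diagonal, with $\frac98$ in position $i$ and $-\frac78$ elsewhere, and $\tPhi=\frac89I$. In \eqref{eq:foc} the coefficient of $s_i$ is $1-\frac78-\frac12\cdot\frac49\cdot\frac98\cdot\frac12=0$, and that of $g$ is $1-\frac89\cdot\frac98=0$. So Assumption~\ref{ass:reg} holds for every $n$. For a generic prior, full disclosure to agents who obey leaves an expected rent linear in $T$. The least sum of loss and rent has order $T^{1/4}$ with one zone, $\sqrt T/\log T$ with two, and $\sqrt T$ with more.
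\end{example}

The example is not isolated. At $\delta=0$ the same primitives give $K=I$, $F=\frac49I$, $\tPhi=I$, and diagonal matrices $\Pi_i$ with entries $\pm1$. By the implicit function theorem, Assumption~\ref{ass:reg} persists for all small $\delta>0$ and all nearby $\Phi,A,B,C,\Gamma$, including cross-couplings of either sign. For small $\delta$ the contraction condition (L1), which Sezer's conjecture retains, holds as well. The conjecture therefore fails within its own hypotheses.

\section{Conclusion}
For regular LQG processes with a common shock, a shared generic ridge prior and agents who obey, we found the least expected rent that a stage-obedient policy can leave at each level of loss, up to constants and an additive polylogarithm. Adapting to the agents' estimate yields a polynomial gain with one agent, a logarithmic gain with two, and at most a constant factor with three or more. In the last case, richer shocks and bounded deviations change the answer only by logarithms. A polylogarithmic rent then costs a nearly linear loss, as it does under persistent excitation.

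For two agents with a payoff shock of rank two, we have proved only the upper bound. We have also not treated agents with different estimators, or designers who use future disclosure to reward and punish actions.

\end{document}
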